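# The price of convexity for low rank and two-way sparse coefficient matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonconvex algorithms estimate a low rank, row and column sparse matrix more accurately than the known tractable convex penalties. We show that no better semidefinite penalty can close this gap. Consider $p\times p$ matrices of rank $r$ with $s$ nonzero rows and columns. The best squared error of least squares with any penalty of polynomial semidefinite size is $\min\{s^2,rp\}$, up to logarithmic factors. The better of the lasso and the nuclear norm already attains this error. The lower bound uses no complexity assumption, holds along the whole regularization path, and extends to noiseless Gaussian measurements. It holds even where estimation has no computational gap. For $r\ge\sqrt{p\log p}$, one round of hard thresholding attains the minimax rate $rs$, while these convex penalties lose a factor as large as $p^{1/4-o(1)}$. The proof hides a sparse matrix of growing rank in a matrix that looks Gaussian to low degree polynomials. To do so, we add imaginary noise to the two factors and then simulate the resulting complex model by a real one.

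## 1 Introduction

A structural assumption on a parameter can be used in two ways. One can impose it directly and run a nonconvex algorithm, or one can encode it in a convex penalty. For sparsity alone, or low rank alone, the two approaches have essentially the same accuracy. When both structures are present, the known nonconvex methods are much more accurate. This paper asks whether that reflects a limit of convex methods or only of the penalties tried so far.

Let $\Xi(r,s_1,s_2)$ be the set of matrices of rank at most $r$ with at most $s_1$ nonzero rows and $s_2$ nonzero columns. Consider the multi-task model
$$Y=X\Theta^*+E,\qquad X\in\mathbb R^{n\times p},\quad \Theta^*\in\Xi(r,s,s)\subset\mathbb R^{p\times k}.\tag{1}$$
For this introduction, take $p=k$ and $X^\top X=nI$, and measure squared Frobenius error in units of $\sigma^2/n$, where $\sigma^2$ is the noise variance.

The minimax rate is $rs+s\log(ep/s)$ [2]. Yu, Gupta and Kolar [1] show that gradient descent with hard thresholding (GDT), suitably initialized, reaches $s(r+\log p)$. The lasso gives $s^2\log p$ and the nuclear norm gives $rp$. In the related sensing problem, Oymak et al. [3] proved that combining these two norms is no better than using one of them. They concluded that an entirely new convex relaxation would be needed.

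Our first result is that no such relaxation has a small semidefinite description. Any penalty described by a linear matrix inequality of size $m$ has worst case error at least
$$c\,\frac{\min\{s^2,\;rp\}}{\log^8m}.\tag{2}$$
The penalty may use any number of auxiliary variables. It need not be a norm or have any symmetry, and an oracle may choose its tuning parameter.

Second, this barrier is different from the computational one. A simple nonconvex estimator has error $O(rs+s\sqrt{p\log p})$ on all of $\Xi(r,s,s)$, with no condition on initialization or signal strength. At $r\asymp\sqrt{p\log p}$ and $s\asymp p^{3/4}$ it is minimax optimal, with error $p^{5/4+o(1)}$. There, every penalty of polynomial size has error at least $p^{3/2-o(1)}$, and reaching the minimax rate requires $m\ge\exp(p^{1/33})$.

Our third contribution is the construction behind (2). Since estimation is easy in the regime just described, (2) cannot be derived from the hardness of finding a signal added to Gaussian noise. We instead build noise that depends on the signal and cancels its low degree traces.

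### 1.1 Related Work

**Convex Penalties for Simultaneous Structure.** The bound of [3] was extended by Mu et al. [4] and by Kliesch, Szarek and Jung [5]. These results concern combinations of given norms. Richard, Obozinski and Vert [6] introduced norms with much better guarantees for sparse rank one matrices, but those norms are NP-hard to compute. Chandrasekaran and Jordan [7] proposed studying the trade-off between the complexity of a relaxation and its statistical error. Our result locates the polynomial size end of this trade-off for $\Xi(r,s,s)$. Celentano and Montanari [8] proved gaps for convex penalties in linear regression under proportional asymptotics. The gap here is polynomial in the dimension.

**Lower Bounds for Semidefinite Programs.** For the sum-of-squares hierarchy, lower bounds are known for planted clique [9] and rank one sparse PCA [10]. Lee, Raghavendra and Steurer [11] proved worst case bounds for general semidefinite programs, recently strengthened in [12, 13]. Brown-Cohen and Raghavendra [14] treated general linear programs on random instances. The paper [13] shows that a positive semidefinite function on the cube is, after noise, close to a positive semidefinite polynomial of low degree, and it derives size bounds through bounded independence. Lemmas 4 and 9 below are Gaussian versions of this principle. We prove them for completeness and do not claim the principle as new.

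**Quiet Planting.** Lowering the noise variance to conceal a signal is an idea used by Diakonikolas, Kane and Stewart [15]. Bandeira, Kunisky and Wein [16] used negatively spiked models to obtain hardness of certification. Kothari et al. [17] showed that planting many structures at once raises difficulties that a single structure does not. In our problem, the rank grows, and rows and columns must be concealed simultaneously. The new ingredients are Algorithm 1 and Lemmas 2 and 3. They start from the classical representation of Hermite polynomials by imaginary Gaussian shifts [18].

### 1.2 Organization of the paper

Section 2 describes the construction. Section 3 uses it to bound the Gaussian width of all small relaxations. Section 4 gives the statistical consequences, Section 5 contains the remaining proofs, and Section 6 concludes.

Throughout, $c$ and $C$ are positive absolute constants, and $g$ is a standard Gaussian vector or matrix. We write $\|\cdot\|_{\rm op}$ for the operator norm and $\mathrm i$ for the imaginary unit. Transposes never involve conjugation.

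## 2 Quiet Planting With Imaginary Noise

In this section and the next we work with $q\times q$ matrices and assume $4096\,r\le s\le q$. Little is lost by this assumption: when $r$ is comparable to $s$, the minimax rate is already at least of order $s^2$. Let $\Xi^\circ$ be the set of matrices in $\Xi(r,s,s)$ that have rank exactly $r$ and satisfy $\sigma_1/\sigma_r\le64$.

Call a real random vector $\xi$ **$N$-quiet** if
$$\mathbb E R(\xi)^2\le16\,\mathbb E R(g)^2\quad\text{for every real polynomial $R$ of degree at most }N.\tag{3}$$
We want a quiet matrix $\xi$ whose conditional mean is a signal $S\in\Xi^\circ$ with $\|S\|_F^2$ close to $\min\{s^2,rq\}$. The usual choice $\xi=S+g$ cannot achieve this. Applying (3) to the polynomial $\|\xi\|_F^2-q^2$ forces $\mathbb E\|S\|_F^2\le6q$, which can be too small by a factor of order $r$.

Set
$$s_0=\tfrac12\min\{s,\sqrt{rq}\},\qquad \delta=\frac{s_0}{q},\qquad \theta=\frac1{8N^{3/2}},\qquad \gamma=\frac{\theta\delta}{\sqrt r}.$$
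These satisfy
$$q\delta^2\le r,\qquad \gamma^2q\le\theta^2,\qquad r\le s_0/32.\tag{4}$$

The letters $G$ and $H$, with or without subscripts or primes, denote independent standard Gaussian $q\times r$ matrices. Let $\varepsilon,\varepsilon'\in\{0,1\}^q$ have independent Bernoulli$(\delta)$ entries, and put
$$U_0=\delta^{-1/2}\operatorname{diag}(\varepsilon)G_0,\quad V_0=\delta^{-1/2}\operatorname{diag}(\varepsilon')H_0,\quad x_i=\frac{\varepsilon_i}{\delta}-1,\quad y_j=\frac{\varepsilon'_j}{\delta}-1 .$$
Write $Z(\mathcal C)$ for a fresh centered Gaussian $q\times q$ matrix with covariance operator $\mathcal C$. Let $\mathcal C_0$ be the diagonal covariance that gives entry $(i,j)$ the variance $1-\gamma^2r\,x_iy_j$. This variance lies in $[1-\theta^2,1+\theta^2]$. Our starting point is the complex matrix
$$W=Z(\mathcal C_0)+\gamma\,(U_0+\mathrm iG)(V_0+\mathrm iH)^\top .\tag{5}$$

The conditional mean of $W$ is the sparse matrix $\gamma U_0V_0^\top$. The imaginary terms make the second moments of both factors vanish, and $\mathcal C_0$ removes the change in the entrywise variances. These two cancellations will make the low degree moments of $W$ almost Gaussian.

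A convex program cannot take a complex input, so we need a real matrix with nearly the same moments. The term $(\mathrm iG)(\mathrm iH)^\top$ is already real. The cross terms $\mathrm i(U_0H^\top+GV_0^\top)$ behave like noise of negative variance and can be absorbed into $Z$. Because $G$ and $H$ also appear in the real term, this absorption creates new cross terms. Algorithm 1 repeats the step so that the cross terms decay geometrically.

Let $\mathcal E$ be the event that $\varepsilon$ and $\varepsilon'$ each have between $s_0/2$ and $2s_0$ nonzero entries, and that all $r$ singular values of $U_0$ and of $V_0$ lie in $[\sqrt q/4,\,2\sqrt q]$.

**Algorithm 1 (Quiet planting).**

1. Draw $\varepsilon,\varepsilon',U_0,V_0$. If $\mathcal E$ fails, abort and return $S=\xi=0$. Otherwise set $S=\gamma U_0V_0^\top$, $M_0=0$, $\nu_0=1$ and $T=N^2$.
2. For $t=0,\dots,T-1$, set $\mu_t=2^{t+1}$ and
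$$\begin{aligned}
\mathcal C_{t+1}(\Omega)&=\mathcal C_t(\Omega)-\gamma^2(\mu_t^2+\nu_t^2)\,(U_tU_t^\top\Omega+\Omega V_tV_t^\top),\\
M_{t+1}&=M_t+\gamma U_tV_t^\top+\gamma\mu_t\,(U_tH_{t+1}^\top+G_{t+1}V_t^\top),\\
U_{t+1}&=-\frac{\nu_t^2}{\mu_t}G_{t+1},\qquad V_{t+1}=-\frac{\nu_t^2}{\mu_t}H_{t+1},\qquad \nu_{t+1}^2=\nu_t^2+\frac{\nu_t^4}{\mu_t^2}.
\end{aligned}$$
If $\|G_{t+1}\|_{\rm op}$ or $\|H_{t+1}\|_{\rm op}$ exceeds $3\sqrt q$, abort and return $S$ and $\xi=0$.
3. Return $S$ and $\xi=M_T+Z(\mathcal C_T)-\gamma\nu_T^2\,GH^\top$.

## 3 Theoretical Result

We first state two conditions on a convex set. We then give the main geometric bound and derive it from three lemmas.

### 3.1 Regularity Conditions

Let $K$ be a nonempty convex subset of the Euclidean (Frobenius) unit ball. Its support function is $h_K(y)=\sup_{x\in K}\langle y,x\rangle$, and its Gaussian width is $w(K)=\mathbb E\,h_K(g)\ge0$.

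**Semidefinite Size (S).** A convex set $K$ has size $m$ if $K=\{\psi(z):\mathcal M(z)\succeq0\}$. Here $\psi$ and $\mathcal M$ are affine maps on some Euclidean space, and $\mathcal M$ takes values in the symmetric matrices of order at most $m$.

Affine images preserve size. Intersecting with a ball in $\mathbb R^d$ adds at most $d+1$. A linear program with $m$ inequalities has size $m$, and any fixed level of the sum-of-squares hierarchy has polynomial size.

**Alignment (A).** For some $\alpha\in(0,1]$, we have $h_K(S)\ge\alpha\|S\|_F$ for all $S\in\Xi^\circ$.

A relaxation that contains the unit norm matrices of $\Xi^\circ$ satisfies (A) with $\alpha=1$. The weaker form lets us handle penalties that are only approximately adapted to $\Xi^\circ$.

### 3.2 Main Result

**Theorem 1.** *Let $K$ be a subset of the unit ball of $\mathbb R^{q\times q}$ that satisfies (S) with $m\ge q$ and satisfies (A). Then*
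$$w(K)\ge c\,\alpha\,\frac{\min\{s,\sqrt{rq}\}}{\log^4m}-C .$$

The convex hull of the unit norm matrices in $\Xi(r,s,s)$ has width $O(\sqrt{rs+s\log q})$. Its $\ell_1$ relaxation has width $O(s\sqrt{\log q})$, and its nuclear norm relaxation has width $O(\sqrt{rq})$. Theorem 1 shows that, up to logarithms, no relaxation of polynomial size improves on the better of these two.

### 3.3 Proof of Theorem 1

For a real or complex random matrix $W$ and an independent $g$, define
$$\mathcal H_\ell(W)=\mathbb E\,(W+\mathrm ig)^{\otimes\ell}\big/\sqrt{\ell!}\,.$$
The Hermite polynomials satisfy $\mathrm{He}_a(x)=\mathbb E(x+\mathrm ig)^a$ for each multi-index $a$. So for real $\xi$, the Euclidean norm of this tensor obeys
$$\|\mathcal H_\ell(\xi)\|^2=\sum_{|a|=\ell}\frac{(\mathbb E\,\mathrm{He}_a(\xi))^2}{a!}.$$
The first lemma shows that these tensors are small in the complex model.

**Lemma 2.** *The matrix (5) satisfies $\|\mathcal H_\ell(W)\|\le(\theta\ell)^\ell$ for all $\ell\ge1$.*

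The second lemma transfers this bound to the output of the algorithm.

**Lemma 3.** *Suppose $C\log q\le N\le\sqrt{s_0}$. Then Algorithm 1 is well defined, and its output has the following properties.*

1. *$S\in\Xi^\circ\cup\{0\}$ and $\mathbb E\|S\|_F\ge s_0/(256N^{3/2})$.*
2. *$\mathbb E\,\big\|\mathbb E[\xi\mid S]-S\big\|_F\le1$.*
3. *$\xi$ is $N$-quiet.*

The third lemma shows that a small semidefinite program cannot take a much larger value on a quiet input than on a Gaussian one.

**Lemma 4.** *Let $K$ be a nonempty subset of the unit ball of $\mathbb R^d$ of size $m\ge\max\{2,\sqrt d\}$. If $N\ge C\log^2m$ is even and $\xi$ is $N$-quiet, then*
$$\mathbb E\,h_K(\xi)\le2\sqrt N\,(w(K)+16).$$

These lemmas are proved in Sections 5.1 to 5.3.

To prove Theorem 1, let $N$ be the least even integer above $C\log^2m$, with $C$ large enough for both Lemma 3 and Lemma 4. If $s_0<N^2$, the claim follows from $w(K)\ge0$. Otherwise take $(S,\xi)$ from Lemma 3. The function $h_K$ is convex and 1-Lipschitz, so Jensen's inequality and (A) give
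$$2\sqrt N\,(w(K)+16)\ \ge\ \mathbb E\,h_K(\xi)\ \ge\ \mathbb E\,h_K(S)-1\ \ge\ \frac{\alpha s_0}{256N^{3/2}}-1 .$$
Since $N^2\asymp\log^4m$, the theorem follows. ∎

## 4 Application to Multi-task Learning

We now turn Theorem 1 into lower bounds for estimators, first in model (1) and then for noiseless measurements.

### 4.1 Convex Penalties for Multi-task Learning

A penalty $\mathrm{pen}:\mathbb R^{p\times k}\to\mathbb R\cup\{\infty\}$ has **size $m$** if each of its sublevel sets does. This holds whenever its epigraph has size $m$. The $\ell_1$, group and nuclear norms have size $O(pk)$. So do weighted sums, maxima and infimal convolutions of a bounded number of them.

The **regularization path** is the set of all $\hat\Theta$ with finite penalty that minimize $\|Y-X\Theta\|_F$ over $\{\Theta:\mathrm{pen}(\Theta)\le\mathrm{pen}(\hat\Theta)\}$. It contains the penalized, constrained and square-root estimators for every value of their tuning parameter.

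**Multi-task Model (MTM).** In (1), the entries of $E$ are i.i.d. $N(0,\sigma^2)$ and $X$ is fixed. There is a set $J$ of $q\le k$ columns such that $X_J^\top X_J$ is invertible with condition number at most $\kappa$. Moreover, $4096\,r\le s\le q$.

An orthogonal design satisfies this with $q=\min\{p,k\}$ and $\kappa=1$. A standard Gaussian design satisfies it with high probability, with $q=\min\{p,k,\lfloor n/4\rfloor\}$ and $\kappa=O(1)$.

**Theorem 5.** *Assume (MTM), let $\mathrm{pen}$ have size $m\ge pk$, and suppose that*
$$\Gamma^2:=\frac{\min\{s^2,rq\}}{\kappa\log^8m}\ge C .$$
*For every $\beta>0$ there is a matrix $\Theta^*\in\Xi(r,s,s)$ of rank $r$, with $\sigma_1(\Theta^*)\le64\,\sigma_r(\Theta^*)$ and $\|X\Theta^*\|_F=\beta$, such that the following holds. With probability at least $1-3e^{-c\Gamma^2}$, every $\hat\Theta$ on the regularization path satisfies*
$$\|X(\hat\Theta-\Theta^*)\|_F^2\ \ge\ c\,\sigma^2\,\Gamma^2\,\min\Big\{1,\ \frac{\beta^2}{\sigma^2k\operatorname{rank}(X)}\Big\}.$$

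The proof is in Section 5.4. The penalty may depend on $X,\sigma,r,s$ and $\beta$. The last factor equals one whenever the signal energy is at least the expected noise energy. Thus the bound applies to well conditioned signals of arbitrarily large strength, which are the most favorable signals for local methods such as GDT.

For comparison, we record a nonconvex bound that needs no condition on the signal. The estimator is a version of the screening procedures in [19, 20].

**Proposition 6.** *Let $p=k$, $X^\top X=nI$ and $r\le s\le p$, with i.i.d. $N(0,\sigma^2)$ noise. In $X^\top Y/n$, select the $s$ rows and the $s$ columns of largest norm, and set all entries outside their intersection to zero. Let $\tilde\Theta$ be the best rank $r$ approximation of the result. For every $\Theta^*\in\Xi(r,s,s)$, with probability at least $1-C/p$,*
$$\|\tilde\Theta-\Theta^*\|_F^2\le C\,\frac{\sigma^2}{n}\big(rs+s\sqrt{p\log p}\big).$$

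The proof is in Section 5.5.

In the same orthogonal setting, define the convex rate $\mathcal R_m$ as the infimum of all $\rho$ for which some penalty of size $m$ has the following property. For every $\Theta^*\in\Xi(r,s,s)$, with probability at least $1/2$, its path contains a point with squared error at most $\rho\sigma^2/n$.

**Corollary 7.** *If $4096\,r\le s\le p$, $m\ge3p^2$ and $\min\{s^2,rp\}\ge C\log^8m$, then*
$$c\,\frac{\min\{s^2,rp\}}{\log^8m}\ \le\ \mathcal R_m\ \le\ C\min\{s^2\log p,\ rp\}.$$

*Proof.* The lower bound is Theorem 5 with $\beta=\sigma p$.

For the upper bound, rescale so that $\sigma^2/n=1$. With high probability, the noise in $X^\top Y/n$ has entries bounded by $3\sqrt{\log p}$ and operator norm at most $3\sqrt p$. Soft thresholding the entries at the first level is the lasso, and it has error at most $36s^2\log p$. Soft thresholding the singular values at the second level is nuclear norm penalization. Its error matrix has rank at most $2r$ and operator norm at most $6\sqrt p$, so its error is at most $72rp$. ∎

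For polynomial $m$, Proposition 6 beats $\mathcal R_m$ polynomially whenever $\max\{r,\sqrt p\}\ll s\ll\min\{r\sqrt p,\,p\}$ with polynomial margins. For $r\ge\sqrt{p\log p}$ it attains the minimax rate $rs$. The ratio between the convex rate and the minimax rate is then $\min\{s/r,\,p/s\}$, up to logarithms.

### 4.2 Application to Noiseless Sensing

The setting of [3] is recovery from $\mathcal A(\Theta^*)=(\langle A_i,\Theta^*\rangle)_{i\le n}$, where the $A_i$ are independent standard Gaussian $p\times p$ matrices. One minimizes $\mathrm{pen}(\Theta)$ subject to $\mathcal A(\Theta)=\mathcal A(\Theta^*)$.

**Theorem 8.** *Let $4096\,r\le s\le p$, let $\mathrm{pen}$ have size $m\ge p^2$, and suppose $\Gamma^2:=\min\{s^2,rp\}/\log^8m\ge C$. There is a unit norm $\Theta^*\in\Xi(r,s,s)$ with the following property. If $n\le c\Gamma^2$, then with probability at least $1-3e^{-c\Gamma^2}$ some matrix $\Theta$ satisfies*
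$$\mathcal A(\Theta)=\mathcal A(\Theta^*),\qquad \mathrm{pen}(\Theta)\le\mathrm{pen}(\Theta^*),\qquad \|\Theta-\Theta^*\|_F\ge\tfrac12 .$$

The better of the $\ell_1$ and nuclear norms succeeds with $O(\min\{s^2\log p,\,rp\})$ measurements [21]. So the barrier of [3] is, up to logarithms, the sample complexity of the whole class of polynomial size penalties.

*Proof.* Take a finite symmetric $1/4$-net inside the unit norm matrices of $\Xi^\circ$, with $q=p$. Let $\Theta^*$ maximize the penalty over the net. Let $K$ be the intersection of the unit ball with $\{\mathrm{pen}\le\mathrm{pen}(\Theta^*)\}$. Then $K$ has size at most $3m$. It contains the net, and by convexity it contains $0$. It satisfies (A) with $\alpha=3/4$, so Theorem 1 gives $w:=w(K)\ge c\Gamma$.

The function $\phi(z)=h_K(\mathcal A^*z)$ is nonnegative and sublinear. For a fixed unit vector $z\in\mathbb R^n$, it lies in $[0.9w,1.1w]$ except with probability $2e^{-w^2/200}$. When $n\le cw^2$, a union bound gives these inequalities at all points of a $1/4$-net of the sphere with at most $9^n$ elements.

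Sublinearity then gives $\sup\phi\le\frac43(1.1w)$ on the sphere, and hence $\inf\phi\ge0.9w-\frac14\sup\phi>w/2$. Since $\phi$ is the support function of the convex set $\mathcal A(K)$, this set contains the open ball of radius $w/2$.

Except with probability $e^{-cw^2}$, we also have $\|\mathcal A(\Theta^*)\|\le w/5$. Then $2\mathcal A(\Theta^*)=\mathcal A(x)$ for some $x\in K$. The matrix $\Theta=x/2$ lies in $K$, has the same measurements as $\Theta^*$, and has norm at most $1/2$. ∎

## 5 Technical Proofs

We use Gaussian concentration, the Gaussian Poincaré inequality, the Sudakov–Fernique inequality, and the following standard facts [18, 22].

- **Singular values.** The singular values of a standard Gaussian $a\times b$ matrix with $a\ge b$ lie in $[\sqrt a-\sqrt b-u,\ \sqrt a+\sqrt b+u]$. Each side fails with probability at most $e^{-u^2/2}$.
- **Wick's formula.** The expectation of a product of centered jointly Gaussian variables is the sum, over perfect matchings, of the products of pairwise expectations. By multilinearity, this also holds for complex linear combinations of real Gaussians.
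- **Hypercontractivity.** Let $P_\rho f(y)=\mathbb Ef(\rho y+\sqrt{1-\rho^2}\,g)$. This operator multiplies the Hermite component of degree $\ell$ by $\rho^\ell$. It satisfies $\|P_\rho f\|_{L^2}\le\|f\|_{L^{1+\rho^2}}$. A polynomial $R$ of degree $D$ satisfies $\|R\|_{L^b}\le(b-1)^{D/2}\|R\|_{L^2}$ for $b\ge2$.

For matrix-valued functions, $L^b$ norms are taken of the Frobenius norm.

### 5.1 Proof of Lemma 2

Condition on $\varepsilon,\varepsilon'$, and write $W+\mathrm ig=\tilde Z+\gamma UV^\top$, where $U=U_0+\mathrm iG$ and $V=V_0+\mathrm iH$. The entries of $\tilde Z$, $U$ and $V$ are independent centered complex combinations of Gaussians, with
$$\mathbb E\tilde Z_{ij}^2=-\gamma^2r\,x_iy_j,\qquad \mathbb EU_{ia}^2=x_i,\qquad \mathbb EV_{ja}^2=y_j .$$
Odd moments vanish, so let $\ell$ be even.

Fix $\mathbf i,\mathbf j\in[q]^\ell$. For a perfect matching $\pi$ of $[\ell]$, put
$$x_\pi(\mathbf i)=\prod_{\{e,f\}\in\pi}x_{i_e}\mathbf 1\{i_e=i_f\},$$
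and define $y_\pi(\mathbf j)$ in the same way. Let $\mathrm{cyc}(\pi,\pi')$ be the number of connected components of $\pi\cup\pi'$. Wick's formula gives
$$\mathbb E\prod_{e\le\ell}\gamma(UV^\top)_{i_ej_e}=\gamma^\ell\sum_{\pi,\pi'}r^{\mathrm{cyc}(\pi,\pi')}\,x_\pi(\mathbf i)\,y_{\pi'}(\mathbf j),$$
because the inner index in $[r]$ must be constant on each component.

A pair $\{e,f\}$ that belongs to both matchings is a component by itself. It contributes the factor $\gamma^2r\,x_{i_e}y_{j_e}\mathbf 1\{i_e=i_f,\ j_e=j_f\}$, which is exactly $-\mathbb E\tilde Z_{i_ej_e}\tilde Z_{i_fj_f}$.

Now expand the product of the entries of $\tilde Z+\gamma UV^\top$, and let $D$ be the set of pairs matched within $\tilde Z$. The term $(\pi,\pi')$ acquires the factor $\sum_{D\subseteq\pi\cap\pi'}(-1)^{|D|}$, which is zero unless $\pi\cap\pi'=\emptyset$. Averaging over the independent vectors $\varepsilon$ and $\varepsilon'$ gives
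$$\sqrt{\ell!}\;\mathcal H_\ell(W)=\gamma^\ell\sum_{\pi\cap\pi'=\emptyset}r^{\mathrm{cyc}(\pi,\pi')}\;\mathbb Ex_\pi\otimes\mathbb Ey_{\pi'}.\tag{6}$$
In each remaining term, every component has at least four elements. Hence $\mathrm{cyc}(\pi,\pi')\le\ell/4$.

Next, let $\zeta_i=(\varepsilon_i-\delta)(\varepsilon_i'-\delta)$. Since $x$ and $y$ are i.i.d.,
$$\|\mathbb Ex_\pi\|\,\|\mathbb Ey_{\pi'}\|=\|\mathbb Ex^{\otimes\ell/2}\|^2=\mathbb E\langle x,y\rangle^{\ell/2}=\delta^{-\ell}\,\mathbb E\Big(\sum_i\zeta_i\Big)^{\ell/2}.$$
We have $\mathbb E\zeta_i=0$ and $|\mathbb E\zeta_i^b|\le\delta^2$ for $b\ge2$. So only partitions of $[\ell/2]$ without singletons contribute to the last moment. Each has at most $\ell/4$ blocks, and by (4) each block contributes at most $q\delta^2\le r$. The moment is therefore at most $\ell^{\ell/2}r^{\ell/4}$.

There are at most $((\ell-1)!!)^2\le\ell!$ terms in (6). Hence
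$$\|\mathcal H_\ell(W)\|\le\sqrt{\ell!}\;\ell^{\ell/2}\,(\gamma\sqrt r/\delta)^\ell\le(\theta\ell)^\ell.\qquad∎$$

### 5.2 Proof of Lemma 3

Note that $T=N^2\le s_0\le q$, and that $N$ exceeds a large constant.

**The signal.** Each support has size outside $[s_0/2,2s_0]$ with probability at most $2e^{-s_0/8}$, by Chernoff's bound. Apply the singular value bound with $u=\sqrt{s_0}/4$, using $r\le s_0/32$. This gives $\mathbb P(\mathcal E^c)\le8e^{-s_0/32}\le1/2$.

On $\mathcal E$, the matrix $S$ has at most $2s_0\le s$ nonzero rows and columns, and its $r$ nonzero singular values lie in $[\gamma q/16,\,4\gamma q]$. So $S\in\Xi^\circ$ and $\|S\|_F\ge\theta s_0/16$. This proves claim 1.

**The covariances stay positive.** The recursion gives $\nu_{t+1}^{-2}\ge\nu_t^{-2}-\mu_t^{-2}$, so $\nu_t^2\le3/2$ for all $t$. As long as the algorithm has not aborted,
$$\|U_t\|_{\rm op},\ \|V_t\|_{\rm op}\le5\sqrt q\;2^{-t}.\tag{7}$$
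Each step therefore subtracts from $\mathcal C_t$ a positive semidefinite operator of norm at most
$$\gamma^2\cdot(5.5\cdot4^t)\cdot(50q\,4^{-t})\le275\,\theta^2 .$$
The total over all steps is at most $275\,\theta^2T=275/(64N)\le1/2$. So every covariance computed by the algorithm lies between $0$ and $2I$.

**Each step preserves all moments.** For each state computed by the algorithm, define
$$W_t=M_t+Z(\mathcal C_t)+\gamma(U_t+\mathrm i\nu_tG)(V_t+\mathrm i\nu_tH)^\top ,$$
so that $W_0=W$. Condition on the history up to state $t$, and suppose the algorithm has not aborted. Let $\lambda^2=\mu_t^2+\nu_t^2$.

By the definition of $\mathcal C_{t+1}$, the matrix $Z(\mathcal C_t)$ has the law of $Z(\mathcal C_{t+1})+\gamma\lambda(U_tH'^\top+G'V_t^\top)$. So $W_t$ has the law of
$$M_t+\gamma U_tV_t^\top+Z(\mathcal C_{t+1})+\gamma U_t(\lambda H'+\mathrm i\nu_tH)^\top+\gamma(\lambda G'+\mathrm i\nu_tG)V_t^\top+\gamma(\mathrm i\nu_tG)(\mathrm i\nu_tH)^\top.\tag{8}$$

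Compare the two pairs
$$\big(\lambda G'+\mathrm i\nu_tG,\ \ \mathrm i\nu_tG\big)\qquad\text{and}\qquad\Big(\mu_tG_{t+1},\ \ -\frac{\nu_t^2}{\mu_t}G_{t+1}+\mathrm i\nu_{t+1}G\Big).$$
In both pairs, different matrix positions are independent. At each position, both have the matrix of second moments
$$\begin{pmatrix}\mu_t^2&-\nu_t^2\\-\nu_t^2&-\nu_t^2\end{pmatrix}.$$
By Wick's formula, every polynomial has the same expectation under the two pairs. The same is true for the corresponding pairs built from $H$. Making both replacements turns (8) into $W_{t+1}$.

Let $W^*$ be $W_t$ at the last state computed, with $W^*=W$ if $\mathcal E$ fails. In a run that does not abort, use the same $Z,G,H$ for $W^*$ as for $\xi$. Let $\mathcal F$ be the $\sigma$-field generated by $\varepsilon,\varepsilon',U_0,V_0$. Iterating the one-step identity gives, for every polynomial $f$,
$$\mathbb E[f(W^*)\mid\mathcal F]=\mathbb E[f(W)\mid\mathcal F].\tag{9}$$

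**The output is close to $W^*$.** Let $\Lambda$ be the maximum of $\sqrt q$ and the operator norms of $G,H,G_0,H_0,\dots,G_T,H_T$. Then $\|\Lambda\|_{L^{8q}}\le C\sqrt q$.

By (7), $\gamma\sqrt q\le1$ and $\gamma\le\delta$, each entry of $W^*$ or $\xi$ is bounded in absolute value by $|Z_{ij}|+CT\Lambda^2$. Here $Z_{ij}$ is conditionally Gaussian with variance at most 2. So all these entries have $L^{4q}$ norm at most $Cq^2$.

If the algorithm does not abort, then
$$W^*-\xi=\gamma U_TV_T^\top+\mathrm i\gamma\nu_T(U_TH^\top+GV_T^\top),$$
whose entries are bounded by $C2^{-T}\Lambda^2$. The probability of aborting is at most $8e^{-s_0/32}+2Te^{-q/2}\le Ce^{-T/32}$. Using Cauchy–Schwarz on the abort event, we obtain
$$\|(W^*-\xi)_{ij}\|_{L^2}\le Cq^2e^{-N^2/128}.\tag{10}$$
In particular, $\mathbb E\|W^*-\xi\|_F\le1$.

On $\mathcal E$, equation (9) gives $\mathbb E[W^*\mid\mathcal F]=S$. Off $\mathcal E$, we have $\xi=S=0$. Since $S$ is $\mathcal F$-measurable, claim 2 follows.

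**Quietness.** Let $1\le\ell\le2N$. In a product of $\ell$ entries of $W^*+\mathrm ig$, replace the factors one at a time by those of $\xi+\mathrm ig$. Apply Hölder's inequality, using (10) for the difference and the $L^{4q}$ bound for the other factors. The tensor has $q^{2\ell}$ entries, so together with (9) this gives
$$\|\mathcal H_\ell(\xi)-\mathcal H_\ell(W)\|\le(Cq^3)^\ell e^{-N^2/128}\le\tfrac12(4N)^{-N}.$$
The last step uses $C\log q\le N\le q$. Lemma 2 gives $\|\mathcal H_\ell(W)\|\le(2N\theta)^\ell=2^{-\ell}(4N)^{-\ell/2}$. Therefore
$$\|\mathcal H_\ell(\xi)\|\le(4N)^{-\ell/2}\qquad\text{for }0\le\ell\le2N.$$

Now let $R$ have degree at most $N$, and let $f_\ell$ be the Hermite component of $R^2$ of degree $\ell$. Hypercontractivity gives
$$N^{-\ell/2}\|f_\ell\|_{L^2}\le\|P_{1/\sqrt N}(R^2)\|_{L^2}\le\|R\|_{L^{2+2/N}}^2\le e^2\|R\|_{L^2}^2 .$$
By Cauchy–Schwarz in the Hermite basis,
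$$\mathbb ER(\xi)^2\le\sum_{\ell=0}^{2N}\|\mathcal H_\ell(\xi)\|\,\|f_\ell\|_{L^2}\le2e^2\|R\|_{L^2}^2 .$$
Since $2e^2<16$, this proves claim 3. ∎

### 5.3 Proof of Lemma 4

We begin with the Gaussian counterpart of the smoothing theorem in [13].

**Lemma 9.** *Let $f$ be a measurable function from $\mathbb R^d$ to the symmetric $m\times m$ matrices, with $0\preceq f\preceq I$. Let $N\ge4$ be even, and put $\rho=1/(2\sqrt N)$. There is a matrix polynomial $\Sigma$ of degree at most $N$, positive semidefinite at every point, such that*
$$\|P_\rho f-\Sigma\|_{L^2}\le12m^22^{-\sqrt N/8}.$$

*Proof.* Let $L=\lceil\sqrt N\rceil$ and $\eta=2^{-1/L}$. Define
$$f_0=f,\qquad F_j=P_\eta f_j,\qquad f_{j+1}=4(F_j-F_j^2).$$
All these functions take values between $0$ and $I$. Iterating the identity $P_\eta f_j=F_j^2+f_{j+1}/4$ gives
$$P_{1/2}f=\sum_{j<L}4^{-j}P_\eta^{L-1-j}(F_j^2)+4^{-L}f_L .$$

Let $Q_j$ be the Hermite truncation of $F_j$ at degree $N/2$, and set
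$$\Sigma_0=\sum_{j<L}4^{-j}P_\eta^{L-1-j}(Q_j^2).$$
This polynomial has degree at most $N$ and is positive semidefinite everywhere.

Both $F_j$ and $Q_j$ have $L^2$ norm at most $\sqrt m$, and $\|F_j-Q_j\|_{L^2}\le\eta^{N/2}\sqrt m$. Hence $\|F_j^2-Q_j^2\|_{L^1}\le2m2^{-\sqrt N/4}$. Each entry $\Delta$ of $P_{1/2}f-\Sigma_0$ therefore satisfies
$$\|\Delta\|_{L^1}\le4m\,2^{-\sqrt N/4},\qquad\|\Delta\|_{L^2}\le4m\,3^{N/2},$$
where the second bound uses $L^4$ hypercontractivity for the entries of $Q_j$.

With $\vartheta=2/(N+1)$, hypercontractivity and interpolation give
$$\|P_{1/\sqrt N}\Delta\|_{L^2}\le\|\Delta\|_{L^{1+1/N}}\le\|\Delta\|_{L^1}^{1-\vartheta}\|\Delta\|_{L^2}^{\vartheta}\le12m\,2^{-\sqrt N/8}.$$
Take $\Sigma=P_{1/\sqrt N}\Sigma_0$ and sum the squares over the $m^2$ entries. ∎

**Factorization.** Fix a finite set $K_0\subset K$. We use the standard factorization and rescaling of a semidefinite lift [23, 24]. There are positive semidefinite matrices $A(y)$ and $B(x)$ of order at most $m$ such that, for all $y\in\mathbb R^d$ and $x\in K_0$,
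$$h_K(y)-\langle y,x\rangle=\langle A(y),B(x)\rangle,\qquad \operatorname{tr}A(y)\le2\|y\|,\qquad\operatorname{tr}B(x)\le m.\tag{11}$$

We recall the argument. In (S), restrict $z$ to the affine hull of the feasible set, and compress $\mathcal M$ to its range at a relative interior point. The program is then strictly feasible. Strong duality gives $A(y)\succeq0$ with $h_K(y)-\langle y,\psi(z)\rangle=\langle A(y),\mathcal M(z)\rangle$. Put $B(x)=\mathcal M(z)$ for a feasible preimage $z$ of $x$.

Next, compress all matrices to the span of the ranges of the $B(x)$. Let $\bar B$ maximize the determinant over the convex hull of the $B(x)$. Replace $B$ by $\bar B^{-1/2}B\bar B^{-1/2}$ and $A$ by $\bar B^{1/2}A\bar B^{1/2}$. First order optimality gives $\operatorname{tr}B(x)\le m$. The identity matrix is now a convex combination of the $B(x)$, which gives $\operatorname{tr}A(y)\le2\|y\|$. Choosing the solution $A(y)$ of least norm makes $A$ measurable.

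**A polynomial upper bound.** Let $b=m^4$. The part of $A$ outside the ball of radius $b$ has $L^2$ norm at most $2(\mathbb E\|g\|^4)^{1/2}/b\le4/m^2$. Apply Lemma 9 to $A(y)\mathbf 1\{\|y\|\le b\}/(2b)$ and scale back. Since $N\ge C\log^2m$, we obtain a positive semidefinite polynomial $\Sigma$ of degree at most $N$ with $\|P_\rho A-\Sigma\|_{L^2}\le3/m$.

Let $\Pi$ be the orthogonal projection onto polynomials of degree at most $N$. Put
$$R=\Pi P_\rho h_K,\qquad \Psi=\Pi P_\rho A-\Sigma .$$
Then $\|\Psi\|_{L^2}\le3/m$ and $\mathbb ER(g)=w(K)$. The Poincaré inequality gives $\operatorname{Var}R(g)\le\operatorname{Var}h_K(g)\le1$.

Applying $\Pi P_\rho$ to (11) gives an identity between polynomials, valid at every $y$:
$$R(y)-\rho\langle y,x\rangle=\langle\Sigma(y)+\Psi(y),\,B(x)\rangle\ge-m\|\Psi(y)\|_F .$$
Maximizing over $x\in K_0$ yields $\rho\,h_{K_0}(y)\le R(y)+m\|\Psi(y)\|_F$.

Substitute $y=\xi$, and apply (3) to $R-w(K)$ and to each entry of $\Psi$. This gives
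$$\rho\,\mathbb Eh_{K_0}(\xi)\le w(K)+4+12.$$
Letting $K_0$ increase to a countable dense subset of $K$ completes the proof. ∎

### 5.4 Proof of Theorem 5

By scaling, assume $\sigma=1$. Let $\mathcal V=\{X\Theta\}$ be the space of fitted values. Its dimension is $d=k\operatorname{rank}(X)$, so $\Gamma^2\le q^2\le d\le m$. Let $g$ be the projection of $E$ onto $\mathcal V$.

Identify $q\times q$ matrices with coefficient matrices supported on $J\times[q]$. Define $\Phi(S)=XS/\|X_J\|_{\rm op}$. Then
$$\kappa^{-1/2}\|S\|_F\le\|\Phi(S)\|_F\le\|S\|_F .$$

**Choice of the signal.** Let $\mathcal N$ be a finite $\beta/4$-net inside the set $\{XS:S\in\Xi^\circ,\ \|XS\|_F=\beta\}$. For a constant $c_1\le1/4$ to be chosen, put
$$e_0=\frac{c_1\Gamma\beta}{\beta+\sqrt d}\le\frac\beta4 .$$
Let $K_\tau=\{X\Theta:\mathrm{pen}(\Theta)\le\tau\}$. For $\omega\in\mathcal N$, let $I_\omega$ be the set of $\tau\in\mathbb R$ for which $K_\tau$ contains a point within distance $e_0$ of $\omega$.

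Each $I_\omega$ is closed upward, so these finitely many sets are nested. Choose $\omega^*=X\Theta^*$ whose set $I_{\omega^*}$ is smallest. If this set is empty, no matrix of finite penalty has prediction error at most $e_0$, and we are done.

**The relevant sublevel sets are wide.** Let $\tau\in I_{\omega^*}$, and let $K$ be the intersection of $K_\tau/(2\beta)$ with the unit ball of $\mathcal V$. It has size at most $3m$.

The value $\tau$ belongs to every $I_\omega$. So for each $S\in\Xi^\circ$, the set $K_\tau$ has a point within $\beta/2$ of $\beta\,\Phi(S)/\|\Phi(S)\|_F$. It follows that $h_K(\Phi(S))\ge\|\Phi(S)\|_F/4$.

Thus $\Phi^*K$ lies in the unit ball and satisfies (A) with $\alpha=1/(4\sqrt\kappa)$. The Sudakov–Fernique inequality, Theorem 1 and $\Gamma^2\ge C$ give
$$w(K)\ge w(\Phi^*K)\ge2c_2\Gamma$$
for an absolute constant $c_2>0$.

By concentration, $h_K(g)>c_2\Gamma$ except with probability $e^{-c_2^2\Gamma^2/2}$. These events are nested in $\tau$, so the same probability bound holds for all $\tau\in I_{\omega^*}$ simultaneously. We also have $\langle g,\omega^*\rangle\le c_2\Gamma\beta$ and $\|g\|_F\le2\sqrt d$, each except with probability $e^{-c\Gamma^2}$.

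On the intersection of these three events, for every $\tau\in I_{\omega^*}$ there is an $x\in K_\tau$ with
$$\|x\|_F\le2\beta,\qquad\langle g,\,x-\omega^*\rangle>c_2\Gamma\beta.\tag{12}$$

**No point of the path is accurate.** Suppose $\hat\Theta$ is on the path and $\Delta=X\hat\Theta-\omega^*$ has norm at most $e_0$. Then $\tau=\mathrm{pen}(\hat\Theta)$ belongs to $I_{\omega^*}$. Moreover, $X\hat\Theta$ is the point of the convex set $K_\tau$ nearest to $\omega^*+g$.

Take $x$ from (12). The projection inequality $\langle g-\Delta,\ x-\omega^*-\Delta\rangle\le0$ gives
$$c_2\Gamma\beta<\langle g,\Delta\rangle+\langle\Delta,\,x-\omega^*\rangle\le3e_0(\sqrt d+\beta)=3c_1\Gamma\beta .$$
This is false for $c_1=\min\{c_2/3,\,1/4\}$. Hence every point of the path satisfies
$$\|\Delta\|_F^2>e_0^2\ge\tfrac14c_1^2\,\Gamma^2\min\{1,\beta^2/d\}.\qquad∎$$

### 5.5 Proof of Proposition 6

Rescale so that $D=X^\top Y/n=\Theta^*+g$, and let $b=C\sqrt{p\log p}$. By Gaussian and chi-square tail bounds, with probability at least $1-C/p$, every row satisfies
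$$\tfrac12\|\Theta^*_i\|^2-b\ \le\ \|D_i\|^2-p\ \le\ \tfrac32\|\Theta^*_i\|^2+b ,$$
and the same holds for every column.

If a nonzero row $i$ is not selected, then some zero row is selected, and so $\|\Theta_i^*\|^2\le4b$. The same reasoning applies to columns. The restriction $\Theta'$ of $\Theta^*$ to the selected block therefore satisfies $\|\Theta'-\Theta^*\|_F^2\le8sb$.

The matrix $\Theta'$ has rank at most $r$. Optimality of $\tilde\Theta$ gives $\|\tilde\Theta-\Theta'\|_F^2\le2\langle g,\tilde\Theta-\Theta'\rangle$, and hence
$$\|\tilde\Theta-\Theta'\|_F\le2\sup\{\langle g,\Delta\rangle:\Delta\in\Xi(2r,s,s),\ \|\Delta\|_F\le1\}.$$
On a fixed block, this supremum is 1-Lipschitz in $g$ and has mean at most $2\sqrt{2rs}$. A union bound over at most $p^{2s}$ blocks shows that it is at most $C\sqrt{rs+s\log p}$ with probability at least $1-1/p$. Adding the two errors proves the claim. ∎

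## 6 Conclusion

For square matrices with equal row and column sparsity, no convex penalty of polynomial semidefinite size can profit from sparsity and low rank together, beyond logarithmic factors. Hard thresholding does profit from both, and the gap persists in regimes where the minimax rate is attainable in polynomial time.

The bounds concern a single convex program whose penalty depends on the responses only through a tuning parameter. They do not cover multi-stage procedures that rebuild the penalty from the data, or efficiently computable convex functions with no small semidefinite description. Theorem 5 also applies to unequal sparsities $s_1,s_2$, with $s=\min\{s_1,s_2\}$, but we do not claim that it is tight for very unbalanced shapes. Finding the convex rate for those shapes, and the correct power of $\log m$, remain open.
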